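\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\NP}{\mathcal{NP}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Equivalent Instances of the\\ Reward-Penalty-Selection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of the \emph{Reward-Penalty-Selection Problem (RPSP)} consists of reward sets, which pay when they are hit, and penalty sets, which cost when they are covered. All weights are non-negative. Two instances can assign the same profit to every selection of players, and we ask how different such \emph{equivalent} instances can be. If an instance has $m$ sets, then every set with more than $2\log_2(m+1)$ players has the same weights in all equivalent instances. Moreover, all of these instances together use only $\O(m^{3/2})$ sets with more than one player. Both bounds are tight. For $n$ players and rational weights, we compute a linear description of all equivalent instances in deterministic polynomial time from $\O(nm+m^{1.441})$ exact evaluations of the profit. For $n\geq m^{0.441}$ this number is optimal up to a factor $\O(\log m)$. An equivalent instance with the strongest LP relaxation can be found in polynomial time, whereas finding one with the fewest sets is $\NP$-hard. Finally, we show that the RPSP is polynomially solvable on all instances that are equivalent to a laminar instance or to one of bounded tree-width, and we give an application to hypergraph cuts.
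\end{abstract}

\section{Introduction}
A participant of a combinatorial exchange has to express the value of exponentially many bundles in a short form. The same valuation can often be written down in several ways, and sometimes it is not written down at all, so that the exchange has to ask for the values of single bundles (cf.\ \cite{ZBS}). In both situations one would like to know which features of a description belong to the valuation and which are accidents of the way it was written.

We study this for the \emph{Reward-Penalty-Selection Problem (RPSP)}, which Heller, Küfer and Krumke \cite{HKK} introduced as a model for winner determination. One selects a subset of $n$ players, earns the weight of every reward set that contains a selected player, and pays the weight of every penalty set that is selected completely. They show that maximizing the profit is $\NP$-hard and study an LP relaxation. They also give polynomial algorithms for laminar sets, and for singleton reward sets with a connection graph of bounded tree-width.

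All of these notions refer to the list of sets, and the profit does not determine this list. Take three players and make each of the three pairs both a reward set and a penalty set of weight~$1$. The profit is $2$ if one or two players are selected and $0$ otherwise. We get the same profit if the whole triple is a reward set and a penalty set of weight~$2$. The second instance is laminar and its LP relaxation has the correct value~$2$. The first one is not laminar and its LP relaxation has value~$3$. This leads to our question: \emph{how different can two instances with the same profit function be, and can one find all of them?}

If only one kind of set is present, Möbius inversion shows that the instance is unique. Chakrabarty and Huang \cite{CH} reconstruct $m$ reward sets from $\O(nm)$ evaluations and show that $\Omega(nm/\log m)$ are needed. Further algorithms for functions that are sparse in one Möbius basis are given in \cite{WASKP,EKPR}. They do not give polynomial bounds for the RPSP, since a set with $k$ players has about $2^k$ terms in the basis that suits the other kind.

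The mixed case has been considered for hypergraph cut functions, where every set is of both kinds. Chen, Khanna and Nagda \cite{CKN} observed the ambiguity between pairs and triples. Chakrabarty and Liao \cite{CL} give ambiguous examples for every odd size. They reconstruct hypergraphs with only even hyperedges from $\O(\sum_e 2^{|e|}\log n)$ cut queries, and they also treat linear hypergraphs. We know of no earlier bound on how far the ambiguity can go.

We show that it is quite limited. For an instance with $m$ sets, only sets with at most $2\log_2(m+1)$ players can change, only $\O(m^{3/2})$ non-singleton sets can ever appear, and the tree-width can grow only by a constant factor. The first two bounds are tight. They allow us to compute all equivalent instances, although no candidate sets are given in advance. For $n\geq m^{0.441}$ this takes $\O(nm)$ evaluations of the profit, which is the bound known for reward sets alone.

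Section~\ref{sec:def} contains the definitions and the two tight bounds. In Section~\ref{sec:comp} we compute the equivalent instances and optimize over them. Section~\ref{sec:var} treats laminar sets and bounded tree-width, and Section~\ref{sec:graph} treats hypergraph cuts. We end with some open questions.

\section{Problem Definition and Structural Results}\label{sec:def}
All logarithms are binary. We write $S+p$ and $S-p$ for adding and removing an element. We make no attempt to keep the constants in the $\O$-notation small.

\begin{definition}[Equivalent instances]
An \emph{instance} $I=(a,b)$ on the players $N=\{1,\dots,n\}$ assigns weights $a_S,b_S\geq0$ to each nonempty $S\subseteq N$. We call $S$ a \emph{reward set} if $a_S>0$ and a \emph{penalty set} if $b_S>0$. These are the \emph{sets of $I$}, and a set of both kinds is counted twice. The \emph{profit} of $X\subseteq N$ is
\[
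f_I(X)\coloneqq\sum_{A\cap X\neq\emptyset}a_A-\sum_{B\subseteq X}b_B .
\]
Two instances $I$ and $I'$ are \emph{equivalent} if $f_I=f_{I'}$.
\end{definition}

This is the $\NP$-hard version of the problem in \cite{HKK}. The objective of their polynomially solvable version is $-f_{(b,a)}$. Since $f_{(b,a)}(X)=f_{(a,b)}(N\setminus X)-f_{(a,b)}(N)$, exchanging the two kinds of sets preserves equivalence.

We identify $X$ with its incidence vector $x$ and put $y_i\coloneqq1-x_i$, $x_S\coloneqq\prod_{i\in S}x_i$ and $y_S\coloneqq\prod_{i\in S}y_i$. Then $f_I=\sum_A a_A(1-y_A)-\sum_B b_Bx_B$. Every function on $\{0,1\}^N$ has a unique expansion in the monomials $x_S$ and a unique expansion in the monomials $y_S$, and the two have the same degree. We speak of its \emph{$x$-coefficients} and \emph{$y$-coefficients}.

Let $\partial_pg\coloneqq g|_{x_p=1}-g|_{x_p=0}$, and let $\partial_T$ be the composition of the $\partial_p$ with $p\in T$. If $T$ is nonempty and $|T|$ is even, then
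\begin{equation}\label{eq:even}
-\partial_Tf_I=\sum_{A\supseteq T}a_A\,y_{A\setminus T}+\sum_{B\supseteq T}b_B\,x_{B\setminus T}.
\end{equation}
No cancellation occurs on the right-hand side. For cut functions this effect of parity is used in \cite{CL}.

Now let $I=(a,b)$ and $I'=(a',b')$ be equivalent. A reward or penalty set is \emph{changed} if its weight differs between the two instances, and \emph{decreased} if its weight is smaller in $I'$. Every decreased set is a set of~$I$. Equivalence means that one polynomial $R$ has the two expansions
\begin{equation}\label{eq:R}
R=\sum_S(b'_S-b_S)\,x_S=\sum_S(a'_S-a_S)(1-y_S).
\end{equation}
The size of $I$ only limits the number of coefficients of one sign in each expansion. The next lemma shows that this suffices to bound the degree. It is a sign uncertainty principle in the spirit of \cite{BCK}. Uncertainty principles for Möbius inversion and for polynomials on the cube that disregard signs can be found in \cite{PS,Goh,CF}. Let $\lambda(t)\coloneqq\lceil\log(t+1)\rceil$ be the number of binary digits of $t$, with $\lambda(0)=0$.

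\begin{lemma}\label{lem:sign}
Let $R\neq0$ be a function on $\{0,1\}^N$ and let $\sigma,\tau\in\{+,-\}$. If $R$ has $\alpha$ $x$-coefficients of sign $\sigma$ and $\beta$ $y$-coefficients of sign $\tau$, then $\deg R\leq\lambda(\alpha)+\lambda(\beta)$.
\end{lemma}
\begin{proof}
We use induction on $n$, for all pairs of signs at once. We may assume $k\coloneqq\deg R\geq1$. Write $R=\sum_Sr_Sx_S$ and fix $D$ with $|D|=k$ and $r_D\neq0$.

Suppose $\alpha=0$. Then all nonzero $r_S$ have the same sign. The coefficient of $y_T$ is $(-1)^{|T|}\sum_{S\supseteq T}r_S$, so it has sign $\tau$ for half of the sets $T\subseteq D$. Thus $\beta\geq2^{k-1}$ and $\lambda(\beta)\geq k$. The case $\beta=0$ is symmetric.

Let now $\alpha,\beta\geq1$ and $p\in D$. Let $R_0$ and $R_1$ be the restrictions to $x_p=0$ and $x_p=1$, and put $R'\coloneqq R_1-R_0$. Then
\[
R=R_0+x_pR'=R_1-y_pR' .
\]
Since $R'$ is nonzero of degree $k-1$, one of $R_0,R_1$ is nonzero of degree at least $k-1$. By the symmetry between $x$ and $y$ we may assume that it is $R_0$.

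The $x$-coefficients of $R$ are those of $R_0$ together with those of $R'$. So one of these two functions has at most $\lfloor\alpha/2\rfloor$ $x$-coefficients of sign~$\sigma$. The function $R'$ has at most $\beta$ $y$-coefficients of sign $-\tau$. The function $R_0$ has at most $\beta$ $y$-coefficients of sign $\tau$, because its coefficient of $y_T$ is the sum of the coefficients of $y_T$ and $y_{T+p}$ in $R$. In either case induction gives
\[
k-1\leq\lambda(\lfloor\alpha/2\rfloor)+\lambda(\beta)=\lambda(\alpha)-1+\lambda(\beta).\qedhere
\]
\end{proof}

\begin{theorem}[Size of changed sets]\label{thm:size}
Let $I$ have at most $m$ sets, where $m\geq1$, and let $I'$ be any equivalent instance. Then every changed set has at most $2\log(m+1)$ players. For $m=2^k$ with $k\geq2$, a changed set can have $\lfloor2\log(m+1)\rfloor=2k$ players.
\end{theorem}
\begin{proof}
Let $I$ have $h$ reward sets and $l$ penalty sets. The polynomial $R$ in \eqref{eq:R} has at most $l$ negative $x$-coefficients. Counting the constant term, it has at most $h+1$ positive $y$-coefficients. By Lemma~\ref{lem:sign}, a changed set has size at most $\lambda(l)+\lambda(h+1)$. For $l\geq1$ this is at most $2+\log(l(h+1))\leq2\log(m+1)$. For $l=0$ it is at most $1+\log(m+1)\leq2\log(m+1)$.

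For the second claim take disjoint sets $D_1,D_2$ of $k$ players each. Then
\[
x_{D_1}y_{D_2}=\sum_{T\subseteq D_2}(-1)^{|T|}x_{D_1\cup T}=\sum_{T\subseteq D_1}(-1)^{|T|}y_{D_2\cup T}.
\]
Let $I$ have the penalty sets $D_1\cup T$ for odd $T\subseteq D_2$ and the reward sets $D_2\cup T$ for even $T\subseteq D_1$, all of weight~$1$. Define $I'$ with the parities exchanged. Then \eqref{eq:R} holds with $R=x_{D_1}y_{D_2}$. The instance $I$ has $2^k$ sets, and $D_1\cup D_2$ is changed.
\end{proof}

We put $d\coloneqq2\log(m+1)$ and call a set \emph{small} if it has at most $d$ players, and \emph{large} otherwise. A \emph{penalty phantom} of $I$ is a set that is a penalty set of some equivalent instance but not of $I$. \emph{Reward phantoms} are defined in the same way. Every singleton can be added to an instance as a reward set and a penalty set of equal weight, so singletons play a special role.

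All phantoms are small. However, the $\O(m\log m)$ players in the small sets of $I$ can still form superpolynomially many small sets. To count the phantoms we need a lemma on set families.

\begin{lemma}\label{lem:count}
Let $\cA,\cB,\cS$ be families of subsets of a finite set $V$. Suppose that whenever $S\in\cS$ and $T\subseteq S\subseteq U\subseteq V$, there is an $A\in\cA$ with $A\cap U=T$ or a $B\in\cB$ with $T\subseteq B\subseteq U$. Then $|\cS|=\O\big((|\cA|+|\cB|)^{1.4405}\big)$.
\end{lemma}
\begin{proof}
Let $\varphi\coloneqq(1+\sqrt5)/2$ and $\kappa\coloneqq\log\varphi=0.6942\ldots$, so that $1/\kappa<1.4405$. We may assume $L\coloneqq\log|\cS|>0$. We construct a random pair $(T,U)$ for which no single $A$ or $B$ is likely to work.

\emph{The process.} We go through the elements $v\in V$ in a fixed order and maintain a nonempty subfamily of $\cS$, starting with $\cS$ itself. At $v$ the current family splits into the part $\cS_0$ avoiding $v$ and the part $\cS_1$ containing $v$. In case of a tie we regard $\cS_1$ as the larger part. We make one of three moves:
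\begin{itemize}
\item \emph{out}: put $v\notin U$ and continue with $\cS_0$;
\item \emph{in}: put $v\in T$ and continue with $\cS_1$;
\item \emph{free}: put $v\in U\setminus T$ and continue with the larger part.
\end{itemize}
At the end one set $S\in\cS$ remains, and $T\subseteq S\subseteq U$. Let $\rho$ be the fraction of the current family that survives a move. Along every run, the values $\log(1/\rho)$ sum to $L$.

At each step we will choose a probability $\pi$ for every move and a number $q\in(0,1/2]$. The moves (out, in, free) receive the two weights
\[
s=(q,\,1-q,\,1-q)\qquad\text{and}\qquad t=(1-q,\,1-q,\,q).
\]
Fix a set $A$. The condition $A\cap U=T$ permits only the moves out and in if $v\in A$, and only out and free if $v\notin A$. In both cases the permitted $s$-weights sum to~$1$. Hence the products of the $s$-weights, summed over all runs with $A\cap U=T$, give at most $1$. Let $Z_s$ be the sum of $\log(s/\pi)$ along the run. It follows that
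\begin{equation}\label{eq:tailA}
\Pr[A\cap U=T\text{ and }Z_s\geq z]\leq2^{-z}\qquad\text{for all }z.
\end{equation}
The condition $T\subseteq B\subseteq U$ permits only in and free if $v\in B$, and only out and free if $v\notin B$. With $Z_t$ defined accordingly, we obtain
\begin{equation}\label{eq:tailB}
\Pr[T\subseteq B\subseteq U\text{ and }Z_t\geq z]\leq2^{-z}\qquad\text{for all }z.
\end{equation}

\emph{Unbalanced steps.} Let $\nu\leq1/2$ be the fraction of the current family in the smaller part, and suppose $\nu\leq1/4$. Two moves lead to the larger part and one leads to the smaller part. We take $q=1/2$ and $\pi=\rho^\kappa/(2G)$, where $G\coloneqq(1-\nu)^\kappa+\nu^\kappa/2$. The function $G$ is concave in $\nu$, equals $1$ at $\nu=0$ and exceeds $1.009$ at $\nu=1/4$. So $G\geq1$, and every move of positive probability satisfies
\[
\log(s/\pi)=\log(t/\pi)\geq\kappa\log(1/\rho).
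\]

\emph{Balanced steps.} Suppose $\nu>1/4$. We take $\pi=(q,1-2q,q)$. Then $\log(s/\pi)$ and $\log(t/\pi)$ both have the expectation
\[
g(q)\coloneqq q\log\frac{1-q}{q}+(1-2q)\log\frac{1-q}{1-2q}.
\]
If $\omega$ is the probability of moving to the smaller part, then $\log(1/\rho)$ has the expectation $H(\omega,\nu)\coloneqq\omega\log\frac1\nu+(1-\omega)\log\frac1{1-\nu}$. This is convex in $\nu$, and $H(\omega,1/2)=1$. Put $q^*\coloneqq1/(1+\varphi^2)=0.2763\ldots$, for which $g(q^*)=\kappa$. We distinguish three cases.
\begin{itemize}
\item If $\cS_0$ is the smaller part, take $q=q^*$. Then $\omega=q^*$ and $H(\omega,1/4)<0.86$, so $H\leq1$.
\item If $\cS_1$ is the smaller part and $\nu\geq3/7$, take $q=q^*$. Then $\omega=1-2q^*$ and $H(\omega,3/7)<0.994$, so $H\leq1$.
\item If $\cS_1$ is the smaller part and $\nu<3/7$, take $q=1/3$. Then $\omega=1/3$ and $g(q)=2/3$. We have $H<0.95$ at $\nu=1/4$ and at $\nu=3/7$, and hence in between.
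\end{itemize}
In each case $g(q)\geq\kappa H$. So $\xi\coloneqq\log(s/\pi)-\kappa\log(1/\rho)$ has non-negative conditional expectation. Moreover, $|\xi|\leq2$.

\emph{Conclusion.} A balanced step has $\rho<3/4$, so a run contains at most $3L$ of them. Subtract from each $\xi$ its conditional expectation and sum over the balanced steps. The resulting martingale has variance at most $12L$. By Chebyshev's inequality, $Z_s\geq z\coloneqq\kappa L-7\sqrt L$ holds with probability at least $3/4$. The same is true for $Z_t$. The hypothesis, \eqref{eq:tailA} and \eqref{eq:tailB} now give $1/2\leq(|\cA|+|\cB|)2^{-z}$. Therefore $L\leq1.4405\log(|\cA|+|\cB|)+\O(1)$.
\end{proof}

\begin{theorem}[Number of phantoms]\label{thm:number}
Let $I$ have at most $m$ sets, where $m\geq1$.
\begin{enumerate}
\item[(a)] There are $\O(m^{3/2})$ phantoms with more than one player. For infinitely many $m$, a single equivalent instance can contain $\Omega(m^{3/2})$ of them.
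\item[(b)] A player $p$ who lies in $\delta_p$ small sets of $I$ lies in $\O(m+\delta_p\,m^{0.4408})$ phantoms.
\end{enumerate}
\end{theorem}
\begin{proof}
By symmetry it suffices to count penalty phantoms. Let $S$ be one, and let it be a penalty set of the equivalent instance $I'$. By Theorem~\ref{thm:size}, deleting all large sets from $I$ and $I'$ leaves two equivalent instances. Let $T\subseteq S\subseteq U$, where $T$ is nonempty and even. We evaluate \eqref{eq:even} for both instances at the selection $U\setminus T$. For $I'$ the value is at least $b'_S>0$. Therefore
\begin{equation}\label{eq:star}
\begin{gathered}
I\text{ has a small reward set $A$ with }A\cap U=T\\
\text{or a small penalty set $B$ with }T\subseteq B\subseteq U.
\end{gathered}
\end{equation}
Call a nonempty even set $E$ \emph{critical} if there is a penalty phantom $S_E\supseteq E$ with $|S_E\setminus E|\leq1$. We bound the number of critical sets in two ways.

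\emph{First bound.} Let $E$ be critical with $|E|=k$. Take $T=E$, and form $U$ by adding every other player to $E$ independently with probability $1/2$. With probability at least $1/2$ we have $U\supseteq S_E$. A given small set $C\supseteq E$ of $I$ fulfills \eqref{eq:star} with probability $2^{k-|C|}$. Hence $\sum_{C\supseteq E}2^{k-|C|}\geq1/2$. We sum this over the critical $k$-sets containing $p$ and use $\binom{|C|-1}{k-1}\leq2^{|C|-1}$. This shows that
\begin{equation}\label{eq:first}
\text{at most $2^k\delta_p$ critical sets of size $k$ contain $p$.}
\end{equation}
Summing over all critical pairs instead shows that there are at most $8m$ of them.

\emph{Second bound.} Let $\cA$ consist of the sets $A\setminus\{p,r\}$, where $A$ is a small reward set of $I$ containing $p$ and $r\in A$. We allow $r=p$. Define $\cB$ in the same way from the penalty sets. Then $|\cA|+|\cB|\leq d\,\delta_p$. We claim that the sets $E-p$, for critical $E\ni p$, satisfy the hypothesis of Lemma~\ref{lem:count} on $V=N-p$.

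Let $T_0\subseteq E-p\subseteq U_0\subseteq V$ and put $U\coloneqq U_0\cup S_E$. If $|T_0|$ is odd, put $r\coloneqq p$. Otherwise $T_0\neq E-p$, and we choose $r\in(E-p)\setminus T_0$. In both cases $T\coloneqq T_0\cup\{p,r\}$ is a nonempty even subset of $S_E$, so \eqref{eq:star} applies. If it yields $A$, then $A\setminus\{p,r\}\in\cA$ meets $U_0$ exactly in $T_0$. If it yields $B$, then $B\cap U_0$ lies between $T_0$ and $U_0$. This set belongs to $\cB$, since $U\setminus U_0$ consists of $p$ and at most one more player. The claim follows, and so
\begin{equation}\label{eq:second}
\O\big((d\,\delta_p)^{1.4405}\big)\text{ critical sets contain $p$.}
\end{equation}

\emph{Counting the phantoms.} Even phantoms are critical. Phantoms of size three are triangles in the graph of critical pairs. So there are $\O(m^{3/2})$ phantoms of size two or three, and $\O(m)$ phantoms of size at most three contain $p$.

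Consider now the phantoms $S\ni p$ of odd size $k+1\geq5$, and let $F_k$ be the number of critical $k$-sets containing $p$. Deleting a player other than $p$ from $S$ gives such a set. Thus the $k$-sets $S-p$ have at most $F_k$ subsets of size $k-1$ in total. By the Kruskal--Katona theorem (cf.\ \cite[Problem 13.31]{Lov}), a family of $k$-sets with this property has at most $F_k^{k/(k-1)}$ members. For $4\leq k\leq10^4$ these numbers sum to $\O(\delta_p^{4/3})$ by \eqref{eq:first}. For larger $k$ they sum to at most $(\sum_kF_k)^{1.0001}=\O((d\,\delta_p)^{1.4407})$ by \eqref{eq:second}. Since $\delta_p\leq m$ and $d=\O(\log(m+1))$, the player $p$ lies in $\O(\delta_p\,m^{0.4408})$ phantoms of size at least four. This proves (b). The upper bound in (a) follows from $\sum_p\delta_p\leq dm$.

For the lower bound take $k\geq3$ players, and let every pair be a reward set and a penalty set of weight~$1$. Then $m=k(k-1)$. Each pair lies in $k-2$ triples. By the example in the introduction, we get an equivalent instance if every triple is a reward set and a penalty set of weight $2/(k-2)$.
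\end{proof}

\section{Computation and Complexity Results}\label{sec:comp}
From now on the weights are rational. Let $\cF(I)$ be the family of all subsets of $N$ that are a set of some instance equivalent to $I$. By Theorem~\ref{thm:number} we have $|\cF(I)|=\O(n+m^{3/2})$. We show how to find this family by \emph{queries}, each of which returns the exact profit of one selection. If $I$ is given explicitly, we can of course answer the queries ourselves.

We use a standard device from identity testing (cf.\ \cite{Tze,RS}).

\begin{lemma}\label{lem:test}
Given $M$ monomials of the form $x_S$ or $y_S$, one can compute in polynomial time at most $M$ \emph{test points} in $\{0,1\}^N$ such that a linear combination of the monomials that vanishes at the test points vanishes everywhere.
\end{lemma}
\begin{proof}
For $z\in\{0,1\}^i$ let $e(z)\in\{0,1\}^M$ list the values of the monomials at $z$, where factors with index above $i$ are omitted. Appending a bit to $z$ applies a linear map to $e(z)$ that depends only on $i$ and the bit. So if the vectors of some prefixes of length $i$ span all vectors of that length, their extensions do the same for length $i+1$. In each step we keep a basis by Gaussian elimination. The points kept for $i=n$ are the test points.
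\end{proof}

The algorithm refines a coarse picture of the instance step by step, as in \cite{CH}. Because the sets are not unique, it has to keep every set that could still occur.

\begin{theorem}[Computing all equivalent instances]\label{thm:alg}
There is a deterministic algorithm that is given $n$ and query access to an instance $I$ with at most $m$ sets, where $m\geq 1$ is not known to it. It computes $\cF(I)$ and a system of linear equations in the variables $a_S,b_S$ with $S\in\cF(I)$ whose non-negative solutions are exactly the instances equivalent to $I$. It makes $\O(nm+m^{1.441})$ queries and runs in time polynomial in $n$ and the encoding length of $I$.
\end{theorem}
\begin{proof}
For a partition $\cP$ of $N$, let $I/\cP$ be the instance whose players are the blocks of $\cP$. Each set of $I$ is replaced by the set of blocks that it meets, and the weights of coinciding sets of the same kind are added. The instance $I/\cP$ has at most $m$ sets. Its profit for a selection of blocks is the profit of their union in $I$. So we can query it, and forming the quotient preserves equivalence.

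We maintain a partition $\cP$, the family $\cF\coloneqq\cF(I/\cP)$ and one instance $J$ equivalent to $I/\cP$. We start with the single block $N$, for which one query suffices. As long as some block $p$ has more than one player, we split it into blocks $u,v$ whose sizes differ by at most one. Let $\cP'$ be the new partition.

\emph{One split.} The \emph{candidates} are the sets $S\in\cF$ with $p\notin S$, and the sets $S-p+u$, $S-p+v$ and $S-p+u+v$ for $p\in S\in\cF$. An instance equivalent to $I/\cP'$ uses only candidates, because merging $u$ and $v$ turns it into an instance equivalent to $I/\cP$.

Let $K$ be an unknown instance on the candidates. We write its profit as $f_K(x,x_u,x_v)$, where $x$ collects the other blocks, and we write $f$ for the profit of $I/\cP'$. We impose two groups of linear equations on the weights of $K$.

The first group states that $f_K(x,\varepsilon,\varepsilon)=f_J(x,\varepsilon)$ for all $x$ and $\varepsilon\in\{0,1\}$. Both sides lie in the span of $1$ and the monomials $x_S,y_S$ with $S\in\cF$. By Lemma~\ref{lem:test}, at most $2|\cF|+1$ equations express this. No queries are needed.

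For the second group, let $W$ be the span of the monomials $x_{S-p}$ and $y_{S-p}$ with $p\in S\in\cF$. For each test point $x$ of $W$ we query $f(x,1,0)$ and $f(x,0,1)$, and we require that $f_K$ takes the same values.

Every instance equivalent to $I/\cP'$ satisfies both groups. Conversely, suppose that $K$ does. The first group gives $f_K=f$ whenever $x_u=x_v$. The function $f_K(x,1,0)-f_K(x,0,0)$ lies in $W$, and so does $f(x,1,0)-f(x,0,0)$. They agree at the test points, so they are equal. The same holds for $(x,0,1)$. Hence $f_K=f$.

One linear program per candidate now decides whether it can have a positive weight. This yields $\cF(I/\cP')$, and we take a basic feasible solution as the new $J$. By Theorem~\ref{thm:number} all systems have polynomial size. Their coefficients lie in $\{0,\pm1\}$ and their right-hand sides are values of $f_I$, so the numbers do not grow from one split to the next. After $n-1$ splits we have the desired output.

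\emph{Number of queries.} A split costs at most four queries for each $S\in\cF$ that contains $p$. By Theorem~\ref{thm:number}(b), applied to $I/\cP$, these are $\O(m+\delta\,m^{0.4408})$ queries. Here $\delta$ is the number of sets of $I$ that meet $p$ and meet at most $d$ blocks of $\cP$.

Fix a set $C$ of $I$ and consider the last split in which it contributes to $\delta$. At that time it meets at most $d$ blocks, and we choose one player from each of them. Every block that meets $C$ and is split up to that time contains a chosen player. Each player lies in at most $\lceil\log n\rceil$ blocks that are ever split. So $C$ contributes at most $d\lceil\log n\rceil$ times, and the total number of queries is
\[
\O\big(nm+m^{1.4408}\,d\log n\big).
\]
The second term is $\O(m^{1.441})$ for $n\leq m^2$ and $\O(nm)$ for $n>m^2$.
\end{proof}

For $n\geq m^{0.441}$ the bound is $\O(nm)$. The counting argument of \cite[Theorem 2.4]{CH} shows that it is then optimal up to a factor $\O(\log m)$. Indeed, the $\binom{2^n-1}{m}$ instances with $m$ reward sets of weight~$1$ are pairwise inequivalent, and a query to one of them has at most $m+1$ possible answers. For $2\leq m\leq2^{n/2}$ this forces $\Omega(nm/\log m)$ queries.

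We next choose a good instance among the equivalent ones. The LP relaxation of \cite{HKK} has the value
\[
\mathrm{LP}(a,b)\coloneqq\max_{x\in[0,1]^N}\ \sum_Aa_A\min\Big\{1,\sum_{i\in A}x_i\Big\}-\sum_Bb_B\max\Big\{0,\,1-\sum_{i\in B}(1-x_i)\Big\}.
\]
It is an upper bound on the maximum profit, and we have seen that it depends on the instance chosen. Optimizing a bound over reformulations on prescribed scopes is a known technique for weighted constraint satisfaction (cf.\ \cite{CGSSZW}). Here no scopes have to be prescribed.

\begin{theorem}[Strongest relaxation]
Among all instances equivalent to a given one, an instance that minimizes $\mathrm{LP}(a,b)$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Write the relaxation as a linear program with one reward variable and one penalty variable for every set in $\cF(I)$. It has the form $\max\{c(a,b)^\top\zeta: M\zeta\leq r,\ \zeta\geq0\}$, where $c$ is linear and $M,r$ do not depend on the weights. By duality its value is $\min\{r^\top\eta:M^\top\eta\geq c(a,b),\ \eta\geq0\}$. We treat $a,b\geq0$ as variables of this program and add the equations from Theorem~\ref{thm:alg}. The result is one linear program of polynomial size. It is bounded from below by the maximum profit.
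\end{proof}

\begin{theorem}[Smallest instance]
It is $\NP$-hard to decide whether a given instance is equivalent to one with at most a given number of sets.
\end{theorem}
\begin{proof}
We reduce from the problem of partitioning the edges of a graph $G=(N,E)$ into triangles, which is $\NP$-complete \cite{Hol}. Let every edge be a reward set and a penalty set of weight~$1$, and let every singleton be a reward set of weight $n$. The profit $f(X)$ is $n|X|$ plus the number of edges leaving $X$. A partition into triangles gives an equivalent instance with $n+2|E|/3$ sets, by the example in the introduction.

Conversely, let $(a',b')$ be equivalent. For every player $u$ we have $a'_{\{u\}}\geq f(N)-f(N-u)>0$. Since $f$ is quadratic, \eqref{eq:even} with $|T|=4$ excludes sets of size at least four. The cubic coefficients then give $a'_T=b'_T$ for all triples~$T$. By \eqref{eq:even} with $|T|=2$, a pair lies in a set of the instance if and only if it is an edge. So if $t$ triples and $e$ pairs are used, the triples are triangles of $G$ and $3t+e\geq|E|$. The number of sets is at least $n+2t+e\geq n+2|E|/3+e/3$. It can be at most $n+2|E|/3$ only if $e=0$ and the triangles partition $E$.
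\end{proof}

\section{Problem Variants}\label{sec:var}
We return to the two tractable cases of \cite{HKK} and show that it suffices if \emph{some} equivalent instance has the required structure. That instance does not have to be known. By Theorem~\ref{thm:alg}, both algorithms also work with query access to the profit alone.

\subsection{Laminar Sets}
An instance is \emph{laminar} if any two of its sets are disjoint or nested.

\begin{theorem}
The RPSP can be solved in polynomial time on instances that are equivalent to a laminar instance.
\end{theorem}
\begin{proof}
Let the given instance $I$ have $m\geq1$ sets, and let $I'$ be laminar and equivalent to $I$. By Theorem~\ref{thm:size} the two instances have the same large sets with the same weights. So the large sets form a laminar family, and the small parts of $I$ and $I'$ are equivalent.

Join two players if they lie in a common small set of $I$. By \eqref{eq:even} with $|T|=2$, applied to the small parts, we get the same graph from $I'$. Its components are therefore the maximal small sets of $I'$ and the remaining single players. Each component has at most $d$ players, and it is contained in or disjoint from each large set.

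The components, the large sets and $N$ thus form a tree under inclusion. For each node we compute the best profit from the sets inside it in three cases: none of its players are selected, all are, or some but not all are. For a component we try all of its at most $2^d=(m+1)^2$ subsets. For any other node we combine the children one at a time, and then add the reward and penalty of the node itself, which depend only on the case.
\end{proof}

\subsection{Bounded Tree-Width}
The \emph{connection graph} of an instance is the bipartite graph that joins each set to its players \cite{HKK}. We call its tree-width the tree-width of the instance.

\begin{theorem}\label{thm:tw}
If $I$ has tree-width $k$, then every equivalent instance $I'$ has tree-width at most $5k+5$.
\end{theorem}
\begin{proof}
Call two players \emph{linked} if they lie in a common changed set. Averaging \eqref{eq:even} over all selections gives
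\[
\sum_{S\supseteq\{u,v\}}2^{-|S|}\big(a'_S-a_S+b'_S-b_S\big)=0
\]
for all $u\neq v$. Hence linked players lie in a common decreased set.

Take a tree decomposition of width $k$ for $I$. Subdivide every tree edge by a node whose bag is the intersection of the two adjacent bags. If the subtrees of two players are disjoint, there is now a node strictly between them, and we say that each such node \emph{separates} the two players. For every linked pair, add both players to all bags that separate them. This is again a tree decomposition, and every linked pair now shares a bag.

We bound the number of players added at a node $t$. Let $\cK$ be the family of decreased sets that contain two players separated by $t$. Every set of $I$ that contains two such players lies in the bag of $t$, so $|\cK|\leq k+1$. Every added player lies in a set of $\cK$.

Let $w$ be a player in a set of $\cK$, and let $C$ be a largest set of $\cK$ containing $w$. Choose $u,v\in C$ separated by $t$ and put $T\coloneqq\{u,v,w\}$. By \eqref{eq:R},
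\[
\partial_TR=\sum_{S\supseteq T}(b'_S-b_S)\,x_{S\setminus T}=(-1)^{|T|}\sum_{S\supseteq T}(a_S-a'_S)\,y_{S\setminus T}.
\]
This function is nonzero of degree at least $|C|-3$. Let $\alpha$ and $\beta$ be the numbers of decreased penalty sets and decreased reward sets that contain $T$. Then $\alpha+\beta\geq1$, and Lemma~\ref{lem:sign} gives
\[
|C|\leq3+\lambda(\alpha)+\lambda(\beta)\leq4(\alpha+\beta).
\]
These $\alpha+\beta$ sets belong to $\cK$ and contain $w$, so each has size at most $|C|$. Thus $\sum_{w\in C'\in\cK}1/|C'|\geq1/4$. Summing over $w$ shows that at most $4|\cK|$ players are added. All bags now have size at most $5k+5$.

A set of $I'$ that is not a set of $I$ is changed. Its players are pairwise linked, so they lie in one bag by the Helly property of subtrees. We attach to this bag a leaf that contains the set and its players. Deleting the sets that do not occur in $I'$ gives a decomposition for $I'$ of width at most $5k+5$.
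\end{proof}

Up to the constant $\sum_Bb_B$, the profit is the weight of the satisfied clauses among $\bigvee_{i\in A}x_i$ and $\bigvee_{i\in B}\neg x_i$. The incidence graph of this formula is the connection graph, and weighted \textsc{Max-Sat} is polynomially solvable if the incidence graph has bounded tree-width (cf.\ \cite{STV}). Together with Theorem~\ref{thm:tw} this proves the following.

\begin{theorem}
For fixed $k$, the RPSP can be solved in polynomial time on instances that are equivalent to an instance of tree-width at most $k$. \hfill$\Box$
\end{theorem}

\section{Application to a Graph Theoretical Problem}\label{sec:graph}
Let $H$ be a hypergraph on $N$ whose hyperedges have at least two vertices and positive rational weights $w_e$. A \emph{cut query} for $X$ returns the total weight of the hyperedges that meet both $X$ and $N\setminus X$. A hyperedge is cut exactly if it is hit and not covered. So the cut function of $H$ is the profit of the instance $(w,w)$.

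\begin{theorem}[Hypergraph cuts]
Let $H$ have $n$ vertices and $s\geq1$ hyperedges of arbitrary size.
\begin{enumerate}
\item[(a)] Every hypergraph with the same cut function has $\O(s^{3/2})$ hyperedges. It agrees with $H$ on all hyperedges with more than $2\log(2s+1)$ vertices.
\item[(b)] A linear description of all these hypergraphs can be computed in deterministic polynomial time with $\O(ns+s^{1.441})$ cut queries. If $H$ is known to have only even hyperedges, then $H$ itself is recovered.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:size} and~\ref{thm:number} with $m=2s$. For (b) we add to the system of Theorem~\ref{thm:alg} the equations $a_S=b_S$ for all $S$, and $a_S=0$ for singletons. In the even case we also require $a_S=0$ for all odd $S$. The solution is then unique, as known from \cite{CL}: if two solutions differed, then \eqref{eq:even} would distinguish them at a maximal set $T$ on which they differ.
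\end{proof}

For even hypergraphs this replaces the exponential dependence on the hyperedge sizes in \cite{CL} by a polynomial bound. For hyperedges of bounded size, their bound $\O(s\log n)$ remains better.

\section{Conclusion}
We asked how much of an RPSP instance is determined by its profit function. Sets with more than $2\log(m+1)$ players are determined completely, the other non-singleton sets come from a supply of size $\O(m^{3/2})$, and the tree-width is determined up to a constant factor. The first two bounds cannot be improved. The remaining freedom is a polyhedron of polynomial size, which can be computed from profit queries and over which the LP bound can be optimized.

Some questions remain open. For $n\geq m^{0.441}$ there is a gap of $\O(\log m)$ in the number of queries, as there is for reward sets alone. For smaller $n$ we do not claim that the term $m^{1.441}$ is optimal. We also do not know the best constant in Theorem~\ref{thm:tw}. Finally, all of our arguments need exact equality of the profits. For applications in exchanges it would be useful to know what remains true if two profit functions are only close to each other.

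\begin{thebibliography}{99}
\bibitem{BCK} J.~Bourgain, L.~Clozel and J.-P.~Kahane. Principe d'Heisenberg et fonctions positives. \emph{Ann. Inst. Fourier} 60, 2010.
\bibitem{CH} D.~Chakrabarty and Z.~Huang. Testing coverage functions. arXiv:1205.1587, 2012.
\bibitem{CL} D.~Chakrabarty and H.~Liao. Query complexity of hypergraph connectivity and learnability using CUT oracles. arXiv:2607.01216, 2026.
\bibitem{CF} F.~Chang and Y.~Fang. VC-dimension vs degree: An uncertainty principle for Boolean functions. arXiv:2510.13705, 2025.
\bibitem{CKN} Y.~Chen, S.~Khanna and A.~Nagda. Sublinear time hypergraph sparsification via cut and edge sampling queries. arXiv:2106.10386, 2021.
\bibitem{CGSSZW} M.~C.~Cooper, S.~de Givry, M.~Sanchez, T.~Schiex, M.~Zytnicki and T.~Werner. Soft arc consistency revisited. \emph{Artificial Intelligence} 174, 2010.
\bibitem{EKPR} Y.~E.~Erginbas, J.~S.~Kang, E.~Polito and K.~Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.
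\bibitem{Goh} M.~K.~Goh. An uncertainty principle for Möbius inversion on posets. arXiv:2302.02466, 2023.
\bibitem{HKK} T.~Heller, K.-H.~Küfer and S.~O.~Krumke. The Reward-Penalty-Selection Problem. arXiv:2106.14601, 2021.
\bibitem{Hol} I.~Holyer. The NP-completeness of some edge-partition problems. \emph{SIAM J. Comput.} 10, 1981.
\bibitem{Lov} L.~Lovász. \emph{Combinatorial Problems and Exercises}. North-Holland, 1979.
\bibitem{PS} P.~Pollack and C.~Sanna. Uncertainty principles connected with the Möbius inversion formula. arXiv:1211.0189, 2012.
\bibitem{RS} R.~Raz and A.~Shpilka. Deterministic polynomial identity testing in non-commutative models. \emph{Comput. Complexity} 14, 2005.
\bibitem{STV} S.~H.~S{\ae}ther, J.~A.~Telle and M.~Vatshelle. Solving \#SAT and MaxSAT by dynamic programming. \emph{J. Artificial Intelligence Res.} 54, 2015.
\bibitem{Tze} W.-G.~Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM J. Comput.} 21, 1992.
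\bibitem{WASKP} C.~Wendler, A.~Amrollahi, B.~Seifert, A.~Krause and M.~Püschel. Learning set functions that are sparse in non-orthogonal Fourier bases. arXiv:2010.00439, 2020.
\bibitem{ZBS} M.~Zinkevich, A.~Blum and T.~Sandholm. On polynomial-time preference elicitation with value queries. In \emph{Proc. ACM Conference on Electronic Commerce}, 2003.
\end{thebibliography}
\end{document}
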